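\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\Exp}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}

\title{Non-decreasing versus Bidder-Optimal Payment Rules\\ for Combinatorial Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Core-selecting combinatorial auctions usually charge bidder-optimal payments, because low payments are thought to give the best incentives. An alternative is to require that payments be \emph{non-decreasing} in a bidder's own bid. In this paper, we show that the choice between these two principles can decide almost all of the welfare. We construct auctions with independent private values, one global bidder, and $k$ local bidders who may each bid on two fixed bundles. Among Bayes-Nash equilibria in which the global bidder is truthful, every equilibrium of every bidder-optimal rule, including VCG-nearest, has efficiency $O(\log k/k)$, while every equilibrium of every non-decreasing core-selecting rule has efficiency $1-O(\log k/k)$. We also determine the price of the property. With $k$ winners, the best worst-case ratio between the revenue of a non-decreasing core-selecting rule and the minimum core revenue is exactly $(k+1)/2$. The same lower bound holds for every core-selecting rule under which overbidding is never needed. Finally, we refute the conjecture that non-decreasing rules never reward overbidding, and prove it for core-selecting rules whose discounts do not depend on tie-breaking. We give such a rule with ratio at most $(k+2)/2$. Under this rule, as under all bidder-optimal rules, truthfulness is a dominant strategy for the global bidder in our construction.
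\end{abstract}

\section{Introduction}

A combinatorial auction (CA) sells several goods at once and accepts bids on bundles. When goods are complements, VCG payments can be so low that a coalition of bidders has offered the seller more. \emph{Core-selecting} payment rules exclude such outcomes \citep{DM08}. They cannot be strategyproof in general \citep{GL16}, so the designer must decide which point of the core gives bidders the best incentives.

\subsection{Bidder-Optimal and Non-decreasing Rules}

The standard answer is to charge as little as possible. A core-selecting rule is \emph{bidder-optimal} if no payment can be lowered without leaving the core. This class contains all minimum-revenue rules, which minimize the sum of the bidders' full-information gains from deviating \citep{DM08}. In particular it contains \emph{VCG-nearest}, the rule used in many spectrum auctions \citep{DC12}.

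\citet{BWS18} proposed another criterion. They call a rule \emph{non-decreasing} if, for a fixed allocation, higher bids never make a bidder pay less. They showed that VCG-nearest fails this test, and they gave a fast equilibrium algorithm for rules that pass it. They also suggested that a non-decreasing core-selecting rule might be a better choice in practice. Their work leaves three questions open.

First, how low can the payments of such a rule be? Their corrigendum withdraws the claim that the proxy and proportional rules are non-decreasing, which leaves first price as their only core-selecting example. Second, is it true, as they conjectured, that non-decreasing rules never make overbidding favorable? Third, does the property lead to better outcomes in equilibrium?

The first two questions have been answered for single-minded bidders. There, some minimum-revenue rules are non-decreasing \citep{MT19}, and non-decreasing core-selecting rules do not reward overbidding \citep{F22}. We study bidders who bid on more than one bundle, and both answers change.

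\subsection{Background on Overbidding and Efficiency}

\citet{BO13} discovered that minimum-revenue rules can reward a bidder for overbidding on a bundle that he does not win. They found Bayesian settings where this occurs in equilibrium, and in their examples it improves efficiency. \citet{BS21} showed that bids on unwanted goods can be very profitable under both first price and VCG-nearest. The manipulation that we use is an overbid of the kind found by Beck and Ott.

Equilibrium comparisons between core-selecting rules have concentrated on small domains, using either closed forms \citep{GL16,AB20} or numerical search \citep{BLS18}. With many bidders, the \emph{worst} equilibrium of a first-price CA can lose a linear factor of the welfare, because small bidders fail to coordinate \citep{HHT14}. Our lower bound concerns the \emph{best} equilibrium with a truthful global bidder, and it separates one class of core-selecting rules from another. Its proof adapts the observation from the theory of public goods that few agents can be pivotal \citep{MP90,AS00}. Our construction also contains occasional competition for individual goods. This plays a role similar to the reserve prices of \citet{S15}, which reduce free riding between two local bidders.

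\subsection{Overview of our Contributions}

In Section~\ref{sec:rules}, we introduce two non-decreasing core-selecting rules for arbitrary CAs. With $k$ winners, the \emph{personal proxy rule} collects at most $(k+1)/2$ times the minimum core revenue. The \emph{surcharge rule} collects at most $(k+2)/2$ times that amount, and it charges the VCG payment to any bidder whose rivals submit gross substitutes bids.

In Section~\ref{sec:over}, we settle the overbidding conjecture as a statement about best responses. It is false, even for the personal proxy rule. It is true for core-selecting rules whose discounts do not depend on tie-breaking, such as the surcharge rule. Under a regularity assumption, this condition and the non-decreasing property together characterize when a bidder can safely cap his bids at his values.

In Section~\ref{sec:price}, we show that the factor $(k+1)/2$ is optimal, both among non-decreasing rules and as a lower bound for any core-selecting rule that removes the need to overbid. Moreover, every non-decreasing core-selecting rule sometimes collects almost all of the winning bids when the VCG payments are in the core and are a vanishing fraction of those bids.

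By the usual criterion, these lower bounds argue against non-decreasing rules. Our main result, in Section~\ref{sec:eq}, shows that this criterion can point in the wrong direction. We give auctions with one global bidder and $k$ local bidders, each restricted to two bundles in his own region. Provided that the global bidder is truthful, all bidder-optimal rules lose almost all of the welfare in every equilibrium, and all non-decreasing core-selecting rules lose almost none. To our knowledge, this is the first unbounded efficiency gap of this kind between core-selecting rules.

\section{Formal Model}

\subsection{Combinatorial Auctions}

We follow the model of \citet{BWS18}. There is a set $M$ of goods and a set $N$ of bidders. Bidder $i$ may bid on a fixed family $\cK_i$ of non-empty bundles. His valuation $v_i$ and his bid $b_i$ are vectors in $\mathbb{R}_{\ge0}^{\cK_i}$, and $v_i(\emptyset)=b_i(\emptyset)=0$. We do not impose free disposal, but the valuations in all of our examples satisfy it. A bid is an \emph{overbid} if $b_i(K)>v_i(K)$ for some $K$.

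An allocation $x$ gives disjoint bundles $x_i\in\cK_i\cup\{\emptyset\}$ to the bidders, and $i$ is a \emph{winner} if $x_i\neq\emptyset$. The auction draws $x$ uniformly from the set $X(b)$ of \emph{efficient} allocations, those that maximize $\sum_i b_i(x_i)$. A payment rule is a measurable function $p(b,x)$, defined for $x\in X(b)$. Bidder $i$'s utility is $v_i(x_i)-p_i(b,x)$.

\begin{definition}
A rule is \textbf{non-decreasing} if $p_i(b',x)\ge p_i(b,x)$ whenever $b_i'\ge b_i$, $b'_{-i}=b_{-i}$, and $x$ is efficient for both $b$ and $b'$.
\end{definition}

Let $W(L,Y)$ be the highest reported welfare that the bidders in $L$ can achieve with the goods in $Y$, and let $W(L)=W(L,M)$. We write $i$ for $\{i\}$ in set operations. The \emph{VCG price} of bundle $K$ for bidder $i$ is
\[
\tau_i(K):=W(N\setminus i)-W(N\setminus i,M\setminus K).
\]
It depends only on $b_{-i}$. The \emph{demand set} $D(b_i)$ consists of the bundles $K\in\cK_i\cup\{\emptyset\}$ that maximize $b_i(K)-\tau_i(K)$. The maximum equals $W(N)-W(N\setminus i)$.

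\begin{lemma}\label{lem:demand}
Fix $b_{-i}$. Bidder $i$ receives a bundle in $D(b_i)$, and each such bundle has probability proportional to a positive weight that does not depend on $b_i$. Conditional on $x_i=K$, the distribution of $x$ does not depend on $b_i$.
\end{lemma}
\begin{proof}
An allocation is efficient exactly when $x_i\in D(b_i)$ and $x_{-i}$ is an optimal allocation of $M\setminus x_i$ to the other bidders. The weight of $K$ is the number of optimal allocations of $M\setminus K$.
\end{proof}

\subsection{The Core}

Given $b$ and $x\in X(b)$, let $\beta_i:=b_i(x_i)$. For a vector $q$ and a set $S$ of bidders, we write $q(S)=\sum_{i\in S}q_i$. The externality of $S$ is
\[
g(S):=W(N\setminus S)-\beta(N\setminus S)\ \ge 0 .
\]
For fixed $x$, it does not depend on the bids of the members of $S$. Note that $g(\emptyset)=0$ and that $g(\{i\})=\tau_i(x_i)$ is the VCG payment.

The \emph{core} is the set of vectors $p\le\beta$ with $p(S)\ge g(S)$ for all $S\subseteq N$. The \emph{minimum core revenue} $R=R(b,x)$ is the least value of $p(N)$ on the core. A rule is \emph{core-selecting} if it always picks a point in the core. It is \emph{bidder-optimal} if, in addition, no coordinate of this point can be lowered without leaving the core. We need two elementary facts.

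\begin{lemma}\label{lem:clip}
If $q(S)\ge g(S)$ for all $S$, then the vector $p_i=\min[\beta_i,q_i]$ is in the core.
\end{lemma}
\begin{proof}
Given $S$, let $T=\{i\in S:q_i<\beta_i\}$. Since $W(N\setminus S)\le W(N\setminus T)$, we have
$g(S)\le g(T)+\beta(S\setminus T)\le q(T)+\beta(S\setminus T)=p(S)$.
\end{proof}

\begin{lemma}\label{lem:marginal}
A bidder-optimal rule gives each bidder a discount of at least his smallest marginal contribution:
\[
\beta_i-p_i\ \ge\ \min_{L\subseteq N\setminus i}\,[\,W(L\cup i)-W(L)\,].
\]
\end{lemma}
\begin{proof}
Call the minimum $\mu$. For $S\ni i$ and $L=N\setminus S$, we have $g(S)-g(S\setminus i)=\beta_i-W(L\cup i)+W(L)\le\beta_i-\mu$. Also $p(S\setminus i)\ge g(S\setminus i)$. If $p_i>\beta_i-\mu$, we could therefore lower $p_i$ to $\beta_i-\mu$ and stay in the core.
\end{proof}

\subsection{CAs as Bayesian Games}

Valuations are private and are drawn independently from commonly known distributions. A strategy maps valuations to distributions over bids. A strategy profile is an \emph{$\eps$-Bayes-Nash equilibrium} ($\eps$-BNE) if no bidder, at any of his valuations, can raise his expected utility by more than $\eps$. A \emph{BNE} is a $0$-BNE. The \emph{efficiency} of a strategy profile is its expected true welfare divided by the expected optimal welfare.

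\subsection{The Regional Domain}

Our lower bounds use one domain. It has $k\ge2$ \emph{regions} $K_i=\{a_i,d_i\}$ of two goods each. \emph{Local} bidder $i\in\{1,\dots,k\}$ submits a bid $(y_i,z_i)$, offering $y_i$ for $K_i$ and $z_i$ for $\{d_i\}$. The \emph{global} bidder $0$ may bid on $A=\{a_1,\dots,a_k\}$ and on every non-empty union of regions. Two kinds of global bids and valuations will occur.
\begin{itemize}
\item A \emph{national} bid $G$ offers $G$ for $A$ and for $M$, and $0$ for all other bundles.
\item An \emph{additive} bid $H$ offers $H$ per region for each union of regions, and $0$ for $A$.
\end{itemize}
Let $x^*$ be the allocation that gives every local bidder his region. Define
\[
\ell_i:=(y_i-z_i)^+,\qquad \Lambda:=\sum_{i=1}^k\ell_i,\qquad \Lambda_{-i}:=\Lambda-\ell_i .
\]
Thus $\ell_i$ is bidder $i$'s reported loss from giving up $a_i$.

\begin{lemma}\label{lem:regional}
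(i) Against a national bid $G$, local bidder $i$ faces the prices $\tau_i(\{d_i\})=0$ and $\tau_i(K_i)=(G-\Lambda_{-i})^+$. He can win $K_i$ only if $G\le\Lambda$, and he wins it with certainty if $G<\Lambda$ and $y_i>z_i$.

(ii) If the global bid is national, $G\le\Lambda$, and $y_i\ge z_i$ for all $i$, then $x^*$ is efficient. At $x^*$, we have $g(S)=0$ if $0\in S$, and $g(S)=(G-\Lambda+\ell(S))^+$ otherwise.

(iii) Against an additive bid $H$, both bundles of a local bidder have VCG price $H$.
\end{lemma}
\begin{proof}
A set $L$ of local bidders achieves welfare $\sum_{j\in L}\max[y_j,z_j]$. Adding a national bid raises this by $(G-\ell(L))^+$ if all of $A$ is available, and by $0$ otherwise. This gives (i) and (ii). Against an additive bid, winner determination separates across regions, which gives (iii).
\end{proof}

\section{Non-decreasing Core-Selecting Rules}\label{sec:rules}

\begin{table}[t]
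\centering\small
\begin{tabular}{|l||c|c|c|c|c|}
\hline
 & bid $(y,z)$ & VCG & VCG-nearest & personal proxy & surcharge\\
\hline\hline
Local \#1 & $(6,0)$ & 0 & 3 & 3 & 3\\
Local \#2 & $(6,0)$ & 0 & 3 & 3 & 3\\
\hline\hline
Local \#1 & $(6,0)$ & 5 & 5.5 & 5 & 5.5\\
Local \#2 & $(6,\mathbf{5})$ & 0 & 0.5 & 3 & 3\\
\hline
\end{tabular}
\caption{Two local bidders beat a national bid of 6. In the lower half, bidder 2 raises his losing bid (in bold). This reduces his payment under VCG-nearest, but not under the two new rules.}
\label{tab:example}
\end{table}

Table~\ref{tab:example} shows how a losing bid can lower a payment. Bidder 2 claims that he hardly needs $a_2$. This makes bidder 1 responsible for displacing the global bidder, and VCG-nearest passes the increase in bidder 1's payment on to bidder 2 as a rebate. To prevent this, both of our rules have the form
\begin{equation}\label{eq:form}
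p_i(b,x)=\min[\,\beta_i,\ q_i(b_{-i},x)\,].
\end{equation}
Any such rule is non-decreasing. First price is the case $q_i=\infty$. The results of this section hold in every CA.

\subsection{The Personal Proxy Rule}

The proxy rule charges $\min[\beta_i,\lambda]$, where $\lambda$ is the least level that gives a point in the core. By Lemma~\ref{lem:clip}, this level is $\max_{S\ne\emptyset} g(S)/|S|$. Bidder $i$ can influence it only through sets that do not contain him, so we leave those sets out when computing his payment. Splitting each constraint equally in this way is the covering analogue of the ``safe'' solution for distributed linear programs of \citet{PY93}.

\begin{definition}
The \textbf{personal proxy rule} is given by \eqref{eq:form} with $q_i:=\max_{S\ni i}\,g(S)/|S|$.
\end{definition}

\begin{theorem}\label{thm:proxy}
The personal proxy rule is non-decreasing and core-selecting. With $k$ winners, its revenue is at most $\frac{k+1}{2}R$.
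\end{theorem}
\begin{proof}
The number $q_i$ does not depend on $b_i$. Each member of $S$ has $q_i\ge g(S)/|S|$, so Lemma~\ref{lem:clip} applies. Since $g(S)\le R$ for all $S$, we have $q_i\le\max[g(\{i\}),R/2]$. The VCG payments sum to at most $R$, so at most one of them exceeds $R/2$. Losers pay nothing, and the revenue is thus at most $R+(k-1)R/2$.
\end{proof}

\subsection{The Surcharge Rule}

Our second rule adds a surcharge to the VCG price, as does the threshold rule of \citet{PKE01}. The difference is that each bidder's surcharge is computed from his rivals' bids alone. Write
\[
\Delta_j(L,Y):=W(L\cup j,Y)-W(L,Y).
\]
For $K\in\cK_i\cup\{\emptyset\}$ and $T\subseteq N\setminus i$, let
\[
E_i(K,T):=\sum_{j\in T}\Delta_j(N\setminus\{i,j\},M\setminus K)\ -\ \big[W(N\setminus i)-W(N\setminus(T\cup i))\big].
\]
This compares the separate contributions of the rivals in $T$ once $K$ has been removed with their joint contribution when all goods are available.

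\begin{definition}
The \textbf{surcharge rule} is given by \eqref{eq:form} with
\[
q_i:=\tau_i(x_i)+\sigma_i,\qquad \sigma_i:=\max_{K,T}\ \frac{E_i(K,T)}{|T|+1}.
\]
\end{definition}

The choice $T=\emptyset$ shows that $\sigma_i\ge0$. The surcharge is the same for all of $i$'s bundles, which will matter in Section~\ref{sec:over}.

\begin{theorem}\label{thm:surcharge}
The surcharge rule is non-decreasing and core-selecting. With $k$ winners, its revenue is at most $\frac{k+2}{2}R$. Bidder $i$ pays his VCG payment if no two of his rivals may bid on a common good, or if $W(\{j\},\cdot)$ is a gross substitutes valuation for every rival $j$.
\end{theorem}
\begin{proof}
The number $\sigma_i$ depends only on $b_{-i}$, so the rule is non-decreasing.

\emph{Core.} Let $f(S)=W(N)-W(N\setminus S)$, so that $g(S)=\beta(S)-f(S)$. For $j\ne i$, we have $W(N)=\beta_i+W(N\setminus i,M\setminus x_i)$ and $W(N\setminus j)\ge\beta_i+W(N\setminus\{i,j\},M\setminus x_i)$. Hence $f(\{j\})\le\Delta_j(N\setminus\{i,j\},M\setminus x_i)$. For every $i\in S$, it follows that
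\[
g(S)-\sum_{j\in S}g(\{j\})=\sum_{j\in S\setminus i}f(\{j\})-\big[f(S)-f(\{i\})\big]\le E_i(x_i,S\setminus i)\le|S|\,\sigma_i .
\]
Averaging over $i\in S$ gives $q(S)\ge g(S)$, and Lemma~\ref{lem:clip} applies.

\emph{Revenue.} Let $x'$ be an optimal allocation of $M\setminus K$ to $N\setminus i$. The term for $j$ in $E_i(K,T)$ is at most $b_j(x'_j)$, and these bids sum to at most $W(T)$. Therefore
\begin{equation}\label{eq:Ebound}
E_i(K,T)\le W(T)+W(N\setminus(T\cup i))-W(N\setminus i).
\end{equation}
The right side equals $g(N\setminus T)+g(T\cup i)-g(\{i\})$. If $p^*$ is a core point with revenue $R$, this is at most $R+p_i^*-g(\{i\})$, which is non-negative. Non-empty sets $T$ have $|T|+1\ge2$, so
\[
q_i\le g(\{i\})+\tfrac12\big(R+p_i^*-g(\{i\})\big)\le p_i^*+R/2 .
\]
Summing over the winners gives the bound.

\emph{VCG payments.} If no two rivals may bid on a common good, the right side of \eqref{eq:Ebound} is zero. Now suppose that the rivals have gross substitutes bids. This class is closed under optimally dividing the goods among several bidders \citep{LLN06}, and its members are submodular \citep{GS99}. So $W(L,\cdot)$ is submodular for each $L\subseteq N\setminus i$. Consequently, for a rival $j\notin L$,
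\[
\Delta_j(L,Y)=\max_{K\in\cK_j\cup\{\emptyset\},\,K\subseteq Y}\big[b_j(K)-W(L,Y)+W(L,Y\setminus K)\big]
\]
is non-decreasing in $Y$. Let $L\subseteq L'=N\setminus\{i,j\}$, and let $Y'$ be the goods that $L\cup j$ receives in an optimal allocation of $Y$ to $L'\cup j$. Reallocating only $Y'$ when $j$ leaves shows that
$\Delta_j(L',Y)\le\Delta_j(L,Y')\le\Delta_j(L,M)$.
Add the members of $T$ to $N\setminus(T\cup i)$ one at a time, and sum these inequalities with $Y=M\setminus K$. The result is $E_i(K,T)\le0$.
\end{proof}

\section{Overbidding}\label{sec:over}

In this section, we ask when a bidder can do without overbids. Utilities are taken in expectation over tie-breaking.

\begin{definition}
A rule is \textbf{overbidding-proof} if, for every $i$, $v_i$ and $b_i$, some distribution over bids $b_i'\le v_i$ gives at least the utility of $b_i$ against every $b_{-i}$. \textbf{Capping is safe} if the coordinatewise minimum $b_i'=\min[b_i,v_i]$ always does so.
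\end{definition}

\subsection{A Counterexample}

The non-decreasing property only compares bids that lead to the same allocation. It leaves room for a bidder to overbid in order to steer the auction away from a bundle on which he would be charged far more than its VCG price.

\begin{proposition}\label{prop:counter}
Under the personal proxy rule, there are independent distributions of rival bids against which an overbid is strictly better than every bid $b_1\le v_1$.
\end{proposition}
\begin{proof}
There are three goods $a,c,d$. Bidder 1 bids on $\{a\}$ and $\{c\}$, which he values at $7$ and $5$. Bidder 3 bids $10$ on $\{d\}$. Bidder 2 bids additively on all bundles. He offers $11$ for $d$, and for $(a,c)$ he offers $(20,4)$ with probability $0.9$ and $(5,0)$ with probability $0.1$. These pairs are bidder 1's VCG prices. We have $g(\{1,2\})=10$, $g(\{1,3\})=g(\{1\})$ and $g(N)=0$. So bidder 1 pays $\min[b_1(K),\max[\tau_1(K),5]]$ when he wins $K$.

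The overbid $(10,\,4.1)$ wins $c$ for $4.1$ in the first case, and $a$ for $5$ in the second. Its expected utility is $0.9\cdot0.9+0.1\cdot2=1.01$. Now let $b_1\le v_1$. If $b_1(\{c\})\ge4$, then bidder 1 never wins $a$, and he pays at least $4$ for $c$, so his utility is at most $1$. If $b_1(\{c\})<4$, he wins nothing in the first case, so his expected utility is at most $0.5$.
\end{proof}

\subsection{Tie-Neutral Rules}

In the example, bidder 1's discount jumps when the allocation switches. We now show that such jumps are the only obstacle.

\begin{definition}
A rule is \textbf{tie-neutral} if, for all $b$ and $i$, the discount $b_i(x_i)-p_i(b,x)$ is the same for all $x\in X(b)$.
\end{definition}

First price and VCG are tie-neutral. So is the surcharge rule, whose discount is $(W(N)-W(N\setminus i)-\sigma_i)^+$. Call a rule \emph{regular} if $p_i(b,x)$ depends on $x$ only through $x_i$ and is continuous in $b_i$ for fixed $x_i$ and $b_{-i}$.

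\begin{theorem}\label{thm:cap}
Consider a rule with $\tau_i(x_i)\le p_i\le\beta_i$, such as any core-selecting rule. If it is non-decreasing and tie-neutral, then capping is safe. For regular rules, with valuations ranging over all of $\mathbb{R}^{\cK_i}_{\ge0}$, the converse also holds.
\end{theorem}
\begin{proof}
Fix $b_{-i}$ and omit the index $i$. All demanded bundles have the same value of $b(K)-\tau(K)$. By tie-neutrality, the excess of the payment over the VCG price is therefore a function $r(b)$ of the bid alone. The utility from receiving $K$ is $\phi(K)-r(b)$, where $\phi(K)=v(K)-\tau(K)$. Let $c=\min[b,v]$.

We first show that $r(c)\le r(b)$. On the segment from $c$ to $b$, each allocation is efficient on a closed interval, possibly empty. We can thus cut the segment into finitely many closed pieces, each with an allocation that is efficient throughout. The rule is non-decreasing, so $r$ is non-decreasing on each piece.

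Next, we show that capping does not lower the expectation of $\phi$. Let $\mu=\max_K[c(K)-\tau(K)]$. Every $K\in D(c)$ has $\phi(K)\ge\mu$. Every $K$ with $b(K)>v(K)$ has $\phi(K)=c(K)-\tau(K)\le\mu$. If all bundles in $D(b)$ are of the latter kind, we are done. Otherwise, some bundle in $D(b)$ is unaffected by capping. Then $D(c)\subseteq D(b)$, and all bundles in $D(b)\setminus D(c)$ have $b(K)>v(K)$. By Lemma~\ref{lem:demand}, capping removes terms that are at most $\mu$ from a weighted average whose remaining terms are at least $\mu$. This cannot lower the average.

For the converse, write $P(b,K)$ for the payment and $e_K$ for the unit vector of $K$. Let $b\le b'$ both demand $K\ne\emptyset$. For $\eta>0$, take the valuation $b+\eta e_K$ and the bid $b'+\eta e_K$. Both this bid and its cap demand only $K$, so $P(b+\eta e_K,K)\le P(b'+\eta e_K,K)$. Letting $\eta\to0$ shows that the rule is non-decreasing, since the payment for $\emptyset$ is always zero.

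If $\emptyset\in D(b)$, all discounts at $b$ are zero. Otherwise, let $K,K'\in D(b)$ be distinct, and take $v=b+\eta e_{K'}$. The bid $v+2\eta e_K$ demands only $K$, and its cap $v$ demands only $K'$. Letting $\eta\to0$ gives $b(K)-P(b,K)\le b(K')-P(b,K')$. Exchanging $K$ and $K'$ proves tie-neutrality.
\end{proof}

In particular, the surcharge rule is overbidding-proof in every CA.

\section{The Price of Non-decreasing Payments}\label{sec:price}

We now show that the linear factors of Section~\ref{sec:rules} are unavoidable. A local bidder who bids $(1,1)$ does not stand in the global bidder's way. However, he could have made the lower bid $(1,0)$, and he would then have shared the cost of displacing the global bidder. A non-decreasing rule must charge him this share anyway. \citet{AH12} also use the cost shared by many small winners, to bound how slowly payments can grow with a winning bid.

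\begin{theorem}\label{thm:price}
Consider a core-selecting rule on the regional domain with $k$ regions.
\begin{enumerate}
\item[(a)] If the rule is non-decreasing, then for each integer $1\le s<k$ there is a bid profile with efficient allocation $x^*$ at which the winning bids sum to $k$, the VCG payments are in the core and sum to $R=s$, and the rule collects at least $\frac{s}{s+1}(k+1)$.
\item[(b)] If the rule is overbidding-proof and collects at most $\rho R$ whenever the allocation is $x^*$, then $\rho\ge\frac{k+1}{2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove (a) here and (b) in Appendix~\ref{app:price}. For a set $Z$ of local bidders, let $b^Z$ be the profile in which the members of $Z$ bid $(1,0)$, the other local bidders bid $(1,1)$, and the global bidder makes the national bid $s$. All payments below are evaluated at $x^*$. By Lemma~\ref{lem:regional}, this allocation is efficient if $|Z|\ge s$, and then $g(Z)=s$.

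If $|Z|=s$, then $g(S)=|S\cap Z|$ for all sets $S$ of local bidders. So the VCG payments are in the core and sum to $s$, and the members of $Z$ pay $s$ in total. For $i\notin Z$, the non-decreasing property gives $p_i(b^Z)\ge p_i(b^{Z\cup i})$. Hence
\[
\sum_{|Z|=s}\ \sum_{i\in\{1,\dots,k\}\setminus Z}p_i(b^Z)\ \ge\ \sum_{|Z'|=s+1}\ \sum_{i\in Z'}p_i(b^{Z'})\ \ge\ s\binom{k}{s+1}.
\]
Dividing by $\binom ks$, we find a set $Z$ of size $s$ for which the revenue is at least $s+s\frac{k-s}{s+1}=\frac{s}{s+1}(k+1)$.
\end{proof}

\paragraph{Discussion.}
With $s=1$, part (a) matches Theorem~\ref{thm:proxy} exactly. By part (b), the ratio of the surcharge rule is within $1/2$ of the best possible for overbidding-proof rules. When the VCG payments are in the core, they are its only bidder-optimal point. Thus no bidder-optimal rule is non-decreasing on this domain, even for $k=2$.

With $k\ge3$ and $s=\lceil\sqrt k\rceil$, the rule collects at least $k-\sqrt k$ out of winning bids totalling $k$, although $\lceil\sqrt k\rceil$ would suffice. In this worst-case sense, every non-decreasing core-selecting rule is close to first price. The ties in the construction are inessential: replacing $(1,1)$ by $(1,1-\delta)$ removes them, keeps $R=s$, and gives the same revenue bound as $\delta\to0$.

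\section{Efficiency in Equilibrium}\label{sec:eq}

Section~\ref{sec:price} compared payments at fixed bids. In equilibrium, charging bidders who claim not to be in anybody's way has a benefit, because it removes the reason to make this claim falsely. In this section, we show that the benefit can amount to almost all of the welfare.

\subsection{The Prior}

Consider the regional domain with $k\ge1024$, and set
\[
\alpha:=\lceil\log_2k\rceil,\qquad \Gamma:=4(\alpha+1),\qquad t:=\Gamma/k,\qquad \pi:=8t .
\]
Then $\pi\le1/2$ and $t\le1/16$. Local bidder $i$ values $\{d_i\}$ at $0$ and $K_i$ at a number that we denote by $v_i$. The $v_i$ may have any independent distributions on $[1/2,1]$. The global bidder's valuation is drawn as follows.
\begin{itemize}
\item With probability $1-\pi$ it is national, and $G$ has distribution function $F(u)=\min[u/\Gamma,1]^\alpha$.
\item With probability $\pi$ it is additive, and $H$ is uniform on $[t,2t]$.
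\end{itemize}
The allocation $x^*$ always maximizes true welfare, and its welfare is at least $k/2$. A contribution of $\ell_i=t$ from each local bidder is enough to beat the national bid almost surely.

The rare additive valuation gives each local bidder a private reason to offer more than $t$ for his region. Under a non-decreasing rule, these offers also defeat the national bid. Under a bidder-optimal rule, a bidder can offer almost as much for the worthless good $d_i$. He then remains protected against the additive bid, but contributes almost nothing against the national one.

\subsection{The Separation}

\begin{lemma}\label{lem:global}
In the regional domain, truthful bidding is a dominant strategy for the global bidder under the surcharge rule and under every bidder-optimal rule.
\end{lemma}
\begin{proof}
It suffices to show that he always pays his VCG price. For the surcharge rule, this is part of Theorem~\ref{thm:surcharge}. Next, split the local bidders into two sets $L$ and $L'$. We have $W(N)\le W(L\cup0)+W(L')$ and $W(N\setminus0)=W(L)+W(L')$. So the global bidder's smallest marginal contribution is $W(N)-W(N\setminus0)$, his VCG discount. Now apply Lemma~\ref{lem:marginal}.
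\end{proof}

As is customary in local-global models \citep{AB20}, we study equilibria in which the global bidder is truthful. We can now state our main result.

\begin{theorem}\label{thm:main}
In the regional domain with the prior above, consider strategy profiles, pure or mixed, in which the global bidder bids truthfully.
\begin{enumerate}
\item[(a)] Under every bidder-optimal rule, every $\eps$-BNE with $0\le\eps\le k^{-2}$ has efficiency at most
\[
\frac{72\alpha+78}{k}=O\!\left(\frac{\log k}{k}\right).
\]
\item[(b)] Under every non-decreasing core-selecting rule, every BNE has efficiency at least
\[
1-\frac{32(\alpha+1)}{k}=1-O\!\left(\frac{\log k}{k}\right).
\]
\item[(c)] Every bidder-optimal rule has a pure $k^{-2}$-BNE of this kind. Every core-selecting rule of the form \eqref{eq:form}, including first price, personal proxy and the surcharge rule, has a pure BNE of this kind with efficiency $1$.
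\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\paragraph{Discussion.}
The prior does not depend on the rule, and parts (a) and (b) assume neither continuity nor anonymity. Thus the loss in (a) cannot be avoided by changing the reference point, weights or distance function of VCG-nearest, even with knowledge of the prior. For comparison, selling all goods as one lot in a second-price auction guarantees efficiency $1/(k+1)$. Bidder-optimal rules beat this guarantee here by at most a logarithmic factor.

The loss is caused by overbidding. Without overbids we have $z_i=0$. Step 1 in the proof of (b) then shows that, under any core-selecting rule, every pure $k^{-2}$-BNE with a truthful global bidder has $\ell_i>t$ for all $i$, and hence efficiency at least $1-\pi$. Part (b) itself allows overbids but is a statement about exact equilibria.

Two restrictions should be kept in mind. First, under a non-decreasing rule such as first price, truthfulness is not dominant for the global bidder, although it is a best response in the equilibrium of (c). The comparison is therefore strongest for the surcharge rule, where Lemma~\ref{lem:global} applies on both sides. Second, part (a) relies on local bidders being confined to their own regions. If each could bid $1$ for his region and $1+2t$ for it together with the next region in a cycle, then the VCG payments of $2t$ would be in the core, and these bids would form an efficient equilibrium.

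\section{Conclusion}

In this paper, we have compared two principles for choosing payments in the core. They become incompatible once local bidders bid on two bundles. Non-decreasing payments cost a factor of exactly $(k+1)/2$ over the minimum core revenue in the worst case, and together with tie-neutrality they remove the need to overbid. In return, they can preserve almost all of the welfare in auctions where every bidder-optimal rule loses almost all of it.

We do not claim that non-decreasing rules are more efficient for every prior. It would be useful to know how the new rules perform on realistic value distributions, how quickly the surcharge can be computed, and whether a similar separation holds when all bidders may bid on all bundles. Since both rules are non-decreasing, the algorithm of \citet{BWS18} is a natural tool for the first of these questions.

\appendix

\section{Proof of Theorem~\ref{thm:price}(b)}\label{app:price}

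Fix $V>\max[2,2\rho]$ and $0<\delta<1/k$, and let $\theta=1-2\rho/V$. Give each local bidder the valuation $(V,0)$, and consider the overbid $O=(V,V-\delta)$. Since the rule is overbidding-proof, bidder $i$ has a distribution $\lambda_i$ over bids $(y,0)$ that does at least as well as $O$ against every $b_{-i}$.

We first show that $\lambda_i$ mostly uses high bids. Let the other local bidders bid $O$, and let the global bidder offer $2$ for each bundle containing $K_i$ and $0$ for the rest. If $i$ bids $O$, then $x^*$ is the only efficient allocation and $R=2$. So $i$'s utility is at least $V-2\rho$. A bid $(y,0)$ gives utility $0$ if $y<2$, and at most $V$ otherwise. Hence $\lambda_i(y\ge2)\ge\theta$.

Now draw $Y_1,\dots,Y_k$ independently, with $Y_i$ distributed as $y$ under $\lambda_i$ conditional on $y\ge2$. For a non-empty set $Z$ of local bidders, let $b^Z$ be the profile in which each $j\in Z$ bids $(Y_j,0)$, the other local bidders bid $O$, and the global bidder makes the national bid $1$. By Lemma~\ref{lem:regional}, $x^*$ is the only efficient allocation, and
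\begin{equation}\label{eq:Zpays}
\sum_{j\in Z}p_j(b^Z)\ge1-k\delta .
\end{equation}
Moreover $R=1$, because the local bidders must pay $1$ in total, and charging this amount to one member of $Z$ gives a point in the core.

Fix $i\ne j$ and $Y_j$, and compare $O$ with $\lambda_i$ against $b^{\{j\}}_{-i}$. The bid $O$ gives utility $V-p_i(b^{\{j\}})$. Payments are non-negative, so $\lambda_i$ gives at most $V-\theta\,\Exp_{Y_i}[p_i(b^{\{i,j\}})]$. Averaging over $Y_j$, we obtain
\[
\Exp\big[p_i(b^{\{j\}})\big]\ge\theta\,\Exp\big[p_i(b^{\{i,j\}})\big].
\]
We now add the expected revenues of the $k$ profiles $b^{\{j\}}$. Applying \eqref{eq:Zpays} to singletons and to pairs gives
\[
k\rho\ \ge\ \sum_j\Exp\big[p_j(b^{\{j\}})\big]+\theta\sum_{i<j}\Exp\big[p_i(b^{\{i,j\}})+p_j(b^{\{i,j\}})\big]\ \ge\ (1-k\delta)\left(k+\theta\binom k2\right).
\]
Letting $\delta\to0$ and $V\to\infty$ yields $\rho\ge(k+1)/2$. \qed

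\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The global bidder is truthful throughout. We speak of the \emph{national case} and the \emph{additive case}, according to his valuation. The case and the variables $G$ and $H$ are independent of the local bidders' values and bids, and $G$ and $H$ have no atoms. Payments lie between VCG prices and bids. In particular, a local bidder who does not win $K_i$ has utility at most $0$.

\subsection{Bidder-Optimal Rules}

\begin{lemma}\label{lem:free}
Under a bidder-optimal rule, let local bidder $i$ bid $(v_i,v_i-\eta)$, where $0<\eta<1/2$. In the additive case he obtains $v_i-H$, which is the most that any bid can obtain. In the national case his utility is non-negative, and it is at least $v_i-\eta$ if $G<\Lambda_{-i}$.
\end{lemma}
\begin{proof}
In the additive case he wins $K_i$, by Lemma~\ref{lem:regional}. His marginal contribution to any coalition is at least $v_i-H$, because region $i$ can be taken from the global bidder at a loss of at most $H$. By Lemma~\ref{lem:marginal} he pays at most $H$, which is the VCG price.

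In the national case, every coalition without $i$ has an optimal allocation that leaves $d_i$ unsold. So his marginal contribution is at least $v_i-\eta$. By Lemma~\ref{lem:marginal}, he pays at most $\eta$ for $K_i$ and nothing for $\{d_i\}$. If $G<\Lambda_{-i}$, he wins $K_i$ by Lemma~\ref{lem:regional}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Consider an $\eps$-BNE. Expectations in the displayed formulas are conditional on the national case. In that case, bidder $i$'s equilibrium utility is almost surely at most $(v_i-p_i)\one_{G<\Lambda}$. The deviation in Lemma~\ref{lem:free} loses nothing in the additive case, and the national case has probability at least $1/2$. Letting $\eta\to0$ and averaging over $v_i$, we get
\[
\Exp\big[(v_i-p_i)\one_{G<\Lambda}\big]\ \ge\ \Exp\big[v_iF(\Lambda_{-i})\big]-2\eps .
\]
Since $v_i\le1$, this bounds his expected payment by the probability that he is pivotal:
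\begin{equation}\label{eq:pivot}
\Exp\big[p_i\one_{G<\Lambda}\big]\ \le\ \Exp\big[F(\Lambda)-F(\Lambda_{-i})\big]+2\eps .
\end{equation}

For $\lambda\in[0,1]$, Bernoulli's inequality gives $F(\lambda\Lambda)\ge\lambda^\alpha F(\Lambda)\ge(1-\alpha(1-\lambda))F(\Lambda)$. If $\Lambda>0$, we take $\lambda=1-\ell_i/\Lambda$ and sum over $i$ to obtain
\begin{equation}\label{eq:influence}
\sum_{i=1}^k\big[F(\Lambda)-F(\Lambda_{-i})\big]\le\alpha F(\Lambda).
\end{equation}
This also holds if $\Lambda=0$.

When $G<\Lambda$, the global bidder wins neither $A$ nor $M$, so $\beta_0=0$. The core constraint for the set of all local bidders then requires them to pay at least $G$. For fixed $\Lambda$, we have $\int_0^\Lambda u\,dF(u)=\frac{\alpha}{\alpha+1}\min[\Lambda,\Gamma]F(\Lambda)$. Summing \eqref{eq:pivot} over $i$, using \eqref{eq:influence}, and dividing by $\alpha$ therefore gives
\[
\Exp\left[F(\Lambda)\left(\frac{\min[\Lambda,\Gamma]}{\alpha+1}-1\right)\right]\ \le\ \frac{2k\eps}{\alpha}\ \le\ \frac1k .
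\]
If $\Lambda\ge\Gamma/2=2(\alpha+1)$, the integrand is at least $F(\Lambda)$. Otherwise $F(\Lambda)\le2^{-\alpha}\le1/k$, and the integrand is at least $-F(\Lambda)\ge F(\Lambda)-2/k$. It follows that
\[
\Pr[G<\Lambda]=\Exp[F(\Lambda)]\le3/k .
\]

In the national case, the true welfare is almost surely at most $\Gamma+k\one_{G<\Lambda}$. In the additive case it is at most $k$. The expected welfare is thus at most $\Gamma+3+\pi k=9\Gamma+3=36\alpha+39$. The optimal welfare is at least $k/2$, which proves the claim.
\end{proof}

\subsection{Non-decreasing Rules}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In a BNE, the bid of a local bidder is almost surely a best response. Let $(y,z)$ be a best response for bidder $i$ with value $v$, and let $\ell=(y-z)^+$.

\emph{Step 1: $y>t$.} Suppose that $y\le t$. The bid almost surely fails to win $K_i$ in the additive case. In the national case its expected utility is at most $v\Pr[G<\Lambda_{-i}+t]$. The bid $(2t,0)$ almost surely earns at least $v-2t\ge1/4$ in the additive case, and in the national case it earns at least $v\Pr[G<\Lambda_{-i}+2t]-2t$ in expectation. Switching to it gains at least
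\[
\pi/4-2t(1-\pi)=16t^2>k^{-2},
\]
a contradiction. This step holds for every core-selecting rule.

\emph{Step 2: in the national case, the bid almost surely wins $K_i$ if $G<\Lambda_{-i}+\max[\ell,t]$.} For $\ell\ge t$ this follows from Lemma~\ref{lem:regional}. Suppose that $\ell<t$, and compare the bid with $b'=(y',0)$, where $y'=\min[y,1/4]>t$. The bid $b'$ is coordinatewise at most $(y,z)$, and it never gives negative utility.

For almost every $b_{-i}$, if $K_i\in D(y,z)$ then $D(b')=\{K_i\}$. In the national case, this is because $G\le\Lambda_{-i}+\ell<\Lambda_{-i}+y'$. In the additive case, $H\le y$ almost surely implies $H<y$, and $H<1/4$ always holds.

Fix such a $b_{-i}$. If $D(b')\ne\{K_i\}$, then $(y,z)$ does not win $K_i$, so it is no better than $b'$. If $D(b')=\{K_i\}$, let $u\ge1/4$ be the expected utility of $b'$, and let $\theta$ be the probability that $(y,z)$ wins $K_i$. Conditional on winning $K_i$, both bids induce the same distribution over allocations, by Lemma~\ref{lem:demand}. In each of these allocations, $(y,z)$ pays at least as much as $b'$, because the rule is non-decreasing. Thus $(y,z)$ earns at most $\theta u$.

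So $b'$ is almost surely at least as good as $(y,z)$, and it is strictly better when $D(b')=\{K_i\}$ and $\theta<1$. As $(y,z)$ is a best response, that event has probability zero. This proves Step 2, since $D(b')=\{K_i\}$ whenever $G<\Lambda_{-i}+t$.

\emph{Step 3: $\Lambda\ge\Gamma$ almost surely.} If $\Lambda<\Gamma=kt$, then some $i$ has $\ell_i<t$. The interval $(\Lambda,\min[\Lambda_{-i}+t,\Gamma])$ is then non-empty, and $G$ falls into it with positive probability. For such $G$, bidder $i$ cannot win $K_i$, by Lemma~\ref{lem:regional}. If $\Lambda<\Gamma$ had positive probability, this would contradict Step 2.

By Step 3, we almost surely have $G<\Lambda\le\Lambda_{-i}+\max[\ell_i,t]$ for all $i$. By Step 2, the allocation in the national case is almost surely $x^*$. This case has probability $1-\pi$ and is independent of the local values. The efficiency is thus at least $1-\pi=1-32(\alpha+1)/k$.
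\end{proof}

\subsection{Existence of Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Under a bidder-optimal rule, let each local bidder bid $(v_i,v_i-1/k)$. The global bidder has no profitable deviation, by Lemma~\ref{lem:global}. By Lemma~\ref{lem:free}, a local bidder's bid is optimal in the additive case and gives non-negative utility in the national case. There $\Lambda_{-i}\le1$, so $K_i$ costs at least $G-1$. No bid gives positive utility unless $G<2$, and no bid gives more than $1$. A deviation thus gains at most $F(2)\le4^{-\alpha}\le k^{-2}$.

Under a core-selecting rule of the form \eqref{eq:form}, let each local bidder bid $(2t,0)$. Then $x^*$ is almost surely the only efficient allocation. The global bidder faces the VCG price $2\Gamma$ for $A$, and $2t$ per region for unions of regions. These prices are at least his values, so no bid gives him positive utility, and truthful bidding is optimal.

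Finally, let a local bidder deviate to $(y,z)$, and put $\delta=(2t-y)^+$. For a given $b_{-i}$, let $u$ be his expected utility before the deviation, which is almost surely at least $1/4$. Let $\theta$ be his probability of winning $K_i$ after the deviation. By \eqref{eq:form}, his payment in any allocation that gives him $K_i$ falls by at most $\delta$. By Lemma~\ref{lem:demand}, his gain is at most
\[
\theta(u+\delta)-u\ \le\ \delta-(1-\theta)/4 .
\]
He loses $K_i$ in the additive case whenever $H>y$. Since $\delta\le2t$, this gives
\[
\Exp[1-\theta]\ \ge\ \pi\min[\delta/t,1]\ \ge\ \frac{\pi\delta}{2t}\ =\ 4\delta .
\]
His expected gain is therefore at most $0$.
\end{proof}

\end{document}
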